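# What the geometry of training can certify: PAC-Bayes bounds from nets trained in tandem

Claude

*Autonomous unpublished manuscript*

## Introduction

Works such as Dziugaite and Roy 2017 and Neyshabur et al. 2018 bound the risk of a trained net $A$ by adding Gaussian noise of scale $\sigma$ to its weights. With the prior centered at the initial net $B$, this costs $\|A-B\|^2/\sigma^2$. The worst-case estimate of the tolerable noise shrinks with the product of the spectral norms, so the cost is typically exponential in the depth.

Mukherjee, Rastogi, Roy and Yang (see also Mukherjee 2021, Chapter 6) proposed to lower this cost by using the geometry of training. They train a cluster of nets started in a cone around $B$, and they observe that training turns and stretches the weight vector by predictable amounts. Their bound still has the factor $1/\sigma^2$.

In this work we determine how much such a cluster can certify. We assume a Gaussian initialization of scale $s$. The training algorithm is arbitrary and is left unchanged. We rerun it from $n=\log_2(s/\sigma)$ further initializations, placed at roughly doubling angles, and compare the displacements of consecutive runs.

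1. **A risk bound (Theorem 2).** These runs give a computable bound for the original net. If the mean squared difference of displacements is at most $\kappa$ times the variance of the perturbation at each angle, the expected complexity changes from
$$\frac{\mathbb E\|A-B\|^2}{\sigma^2}\qquad\text{to}\qquad O\Big(\frac{\mathbb E\|A-B\|^2}{s^2}+\kappa\log\frac s\sigma\Big).$$
For ReLU nets, the spectral norms and the margin then appear only inside the logarithm.
2. **A matching lower bound (Theorem 3).** For every pattern of such differences, our complexity determines the worst-case generalization gap up to an absolute constant, provided it is at least $1400n$. The worst case is over all parametrized predictors, not only fully connected nets.
3. **Angle and dilation (Theorem 4).** If training does not expand clusters, the complexity is controlled by the two quantities that Mukherjee et al. measured.
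4. **A converse (Theorem 5).** Every posterior at KL divergence $K$ from the initialization law is the output law of a training map whose complexity is $O(n^2(K+K^2))$ with probability $0.99$.

We report no experiments and make no claim about the size of $\kappa$ on benchmark data.

## Notation

The data-set $S$ consists of $m\ge8$ i.i.d. examples. Weight vectors lie in $\mathbb R^p$, and $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors. Put $P=\mathcal N(0,s^2I)$ and $P^\sigma=\mathcal N(0,(s^2+\sigma^2)I)$.

For a loss with values in $[0,1]$, let $L(w)$ and $\hat L(w)$ be the population and empirical risks. Put $L^\sigma(w)=\mathbb E_ZL(w+\sigma Z)$, and define $\hat L^\sigma$ likewise. The binary relative entropy is $\mathrm{kl}$.

A *training algorithm* is any measurable map $A=\mathcal A(B,S,\omega)$, where $B\sim P$, $S$ and the seed $\omega$ are independent. The seed holds, for example, the order of the minibatches. The *displacement* is $D(B)=\mathcal A(B,S,\omega)-B$. Runs are *in tandem* if they share $S$ and $\omega$.

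We write $f_A$ for the bias-free ReLU net with nonzero weight matrices $A_1,\dots,A_d$, all of whose dimensions are at most $h$. Inputs have norm at most $r$. The margin risks $L_\gamma$ and $\hat L_\gamma$ count the examples with $f_A(x)_y\le\gamma+\max_{j\ne y}f_A(x)_j$. With $\beta^d=\prod_\ell\|A_\ell\|_2$, define
$$\Gamma(A)=s\Big(2\sqrt h+\sqrt{2\log(dm)}\Big)\max\Big\{1,\frac{8r\beta^d}{\gamma}\Big\}\sum_{\ell=1}^d\frac1{\|A_\ell\|_2}.$$
We will see that $f_A$ tolerates noise of scale $s/\Gamma(A)$. Layers with different initial variances can first be rescaled to a common one. By homogeneity this only rescales $\gamma$.

## Controlled change of measure along a chain of initializations

Fix $k\ge0$, a noise level $\sigma_0=\sigma>0$, and $\sigma_1,\dots,\sigma_k\in(0,s]$. Put $c_0=1$ and $c_i=\sqrt{1-\sigma_i^2/s^2}$ for $i\geq 1$. Define the cluster
$$B_0=B,\qquad B_i=c_iB_{i-1}+\sigma_iZ_i\quad(1\le i\le k).$$
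Each $B_i$ has law $P$. In high dimension it makes an angle of about $\arccos c_i$ with $B_{i-1}$.

Train these nets in tandem. Put $D_i=D(B_i)$ for $i\le k$ and $D_{k+1}=0$. The *tandem cost* is
$$\mathcal C=\sum_{i=0}^k\frac{\|D_i-c_iD_{i+1}\|^2}{\sigma_i^2}.$$

### Theorem (1)

*Fix $S$ and any training algorithm. For every measurable $\psi\ge0$,*
$$\mathbb E\big[\psi(A+\sigma Z)\,e^{-\mathcal C/2}\big]\le\big(\mathbb E_{P^\sigma}\psi^2\big)^{1/2}.$$
*Moreover, $\mathrm{KL}\big(\mathrm{Law}(A+\sigma Z)\,\|\,P^\sigma\big)\le\frac12\mathbb E\,\mathcal C$.*

The idea is to read the chain backwards, which reveals $B$ from coarse scales to fine ones. Each run predicts the final displacement. Each correction to that prediction is hidden in the part of $B$ that has not yet been revealed.

**Proof.** The chain $(B_i)$ is Markov, and each pair $(B_{i-1},B_i)$ is exchangeable. Hence
$$B_{i-1}=c_iB_i+\sigma_iU_i\qquad(1\le i\le k),$$
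where the $U_i$ are standard Gaussian and $\omega,B_k,U_k,\dots,U_1$ are independent. Put $U_0=Z$ and
$$v_i=\frac{D_i-c_iD_{i+1}}{\sigma_i},\qquad M=\sum_{i=0}^k\langle v_i,U_i\rangle .$$
Then $\mathcal C=\sum_i\|v_i\|^2$, and $v_i$ is a function of $\omega,B_k,U_k,\dots,U_{i+1}$ alone.

Define $\Phi(u_k,\dots,u_0)=y_{-1}$ by the recursion
$$y_k=B_k,\qquad y_{i-1}=c_iy_i+\sigma_iu_i\quad(i=k,\dots,0).$$
The inputs $u_i=U_i$ give $y_i=B_i$ for $i\ge0$, so $\Phi(U)=B+\sigma Z\sim P^\sigma$. The inputs $u_i=U_i+v_i$ give $y_i=B_i+D_{i+1}$ for $i\ge0$. This follows by downward induction from
$$c_i(B_i+D_{i+1})+\sigma_i(U_i+v_i)=(c_iB_i+\sigma_iU_i)+D_i .$$
At $i=0$, the same identity gives $\Phi(U+v)=A+\sigma Z$.

For a fixed vector $v$ we have $\mathbb E[g(Z+v)e^{-\langle v,Z\rangle-\|v\|^2/2}]=\mathbb Eg(Z)$. Apply this conditionally to $U_0$, then to $U_1$, and so on up to $U_k$. For every $\phi\ge0$ we obtain
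$$\mathbb E\big[\phi(A+\sigma Z)e^{-M-\mathcal C/2}\big]=\mathbb E_{P^\sigma}\phi.\tag{1}$$
Integrating in the same order gives $\mathbb Ee^{M-\mathcal C/2}=1$. The first claim now follows from Cauchy–Schwarz, since
$$\psi e^{-\mathcal C/2}=\big(\psi^2e^{-M-\mathcal C/2}\big)^{1/2}\big(e^{M-\mathcal C/2}\big)^{1/2}.$$

For the second claim we may assume $\mathbb E\,\mathcal C<\infty$, so that $\mathbb EM=0$. Take $\phi=e^g$ in (1), with $g$ bounded. Jensen's inequality gives
$$\mathbb Eg(A+\sigma Z)-\log\mathbb E_{P^\sigma}e^g\le\tfrac12\mathbb E\,\mathcal C.$$
The supremum of the left side over $g$ is the KL divergence. ∎

## Defining the "profile" of a training algorithm

Fix $S$, and take expectations over initializations and the seed. Let $R^2=\mathbb E\|D(B)\|^2$, which we assume finite whenever it appears. The *profile* of the algorithm is
$$V(\tau)=\mathbb E\|D(B)-D(B')\|^2,\qquad B'=(1-\tau)B+s\sqrt{1-(1-\tau)^2}\,Z,\quad \tau\in[0,1].$$
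It measures how differently training moves two nets that start at the angle $\arccos(1-\tau)$.

Expand $D$ in Hermite polynomials of $B/s$, and let $a_j$ be the mean squared norm of the part of degree $j$. Then
$$R^2=\sum_{j\ge0}a_j,\qquad V(\tau)=2\sum_{j\ge1}a_j\big(1-(1-\tau)^j\big).\tag{2}$$
So $V$ is concave and nondecreasing, with $V(0)=0$ and $V\le2R^2$. We call any pair $(R,V)$ with these properties *admissible*.

## A two dimensional grid of clusters

For each $n\ge1$, draw a chain starting from $B$ with
$$\sigma_i=s\,2^{i-n}\qquad(0\le i\le n).$$
Thus $\sigma=s2^{-n}$ and $c_n=0$. For $0\le k\le n$, let $\mathcal C_{n,k}$ be the tandem cost of $B_0,\dots,B_k$. Only the chain that is eventually used needs to be drawn and trained.

For an admissible pair, define
$$\kappa_i=\frac{V(1-c_i)}{\sigma_i^2},\qquad \mathcal T_n(R,V)=\frac{R^2}{s^2}+\sum_{i=1}^n\kappa_i .$$
For the pair of the algorithm itself,
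$$\mathcal T_n\le\mathbb E\,\mathcal C_{n,n}\le4\mathcal T_n.\tag{3}$$
Indeed, $\mathbb E\|D_i-c_iD_{i+1}\|^2=(1-c_i)^2R^2+c_iV(1-c_{i+1})$ for $i<n$. Therefore
$$\mathbb E\,\mathcal C_{n,n}=R^2\sum_{i=1}^n\frac{(1-c_i)^2}{\sigma_i^2}+4\sum_{i=0}^{n-1}c_i\kappa_{i+1}.$$
Since $1-c_i\le\sigma_i^2/s^2$ and $c_n=0$, the first sum lies between $1/s^2$ and $4/(3s^2)$. In the second sum $\sqrt3/2\le c_i\le1$. This proves (3).

## A tandem PAC-Bayesian risk bound on nets

### Theorem (2)

*Fix any training algorithm with initialization $B\sim P$, and fix $\delta\in(0,1)$. Put*
$$\varepsilon_{n,k}=\frac1m\Big(\mathcal C_{n,k}+\log(2\sqrt m)+2\log\frac{(n+1)^3}{\delta}\Big).$$
*Each of the following holds with probability at least $1-\delta$ over $S$, $B$, $\omega$ and the clusters.*

*(a) For a fixed loss with values in $[0,1]$, for all $n\ge1$ and $0\le k\le n$, with $\sigma=s2^{-n}$,*
$$\mathrm{kl}\big(\hat L^\sigma(A)\,\|\,L^\sigma(A)\big)\le\varepsilon_{n,k}.$$

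*(b) For ReLU nets and a fixed $\gamma>0$, for all $n\ge\max\{1,\log_2\Gamma(A)\}$ and $0\le k\le n$,*
$$L_0(f_A)\le\hat L_\gamma(f_A)+\sqrt{2\hat L_\gamma(f_A)\,\varepsilon_{n,k}}+4\varepsilon_{n,k}.$$

**Proof.** (a) Fix $(n,k)$ and let $\psi_S(w)=\exp\big(\frac m2\mathrm{kl}(\hat L(w)\|L(w))\big)$. By Maurer 2004, $\mathbb E_S\psi_S(w)^2\le2\sqrt m$ for every fixed $w$.

The cost does not depend on $Z$, and $\mathrm{kl}$ is jointly convex. So Jensen's inequality and Theorem (1) give
$$\mathbb E\exp\Big(\frac m2\mathrm{kl}\big(\hat L^\sigma(A)\|L^\sigma(A)\big)-\frac{\mathcal C_{n,k}}2\Big)\le\mathbb E_S\big(\mathbb E_{P^\sigma}\psi_S^2\big)^{1/2}\le(2\sqrt m)^{1/2}.$$
Apply Markov's inequality at level $\delta/(n(n+1)^2)$. These levels sum to $\delta$ over the grid.

(b) We use the perturbation argument of Neyshabur et al. 2018. A standard Gaussian matrix with dimensions at most $h$ has spectral norm above $2\sqrt h+t$ with probability at most $e^{-t^2/2}$. So, except with probability $1/m$, every layer of $\sigma Z$ has norm at most $u=\sigma(2\sqrt h+\sqrt{2\log(dm)})$.

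On this event, the change $e_\ell$ in the output of layer $\ell$ satisfies
$$e_\ell\le(\|A_\ell\|_2+u)e_{\ell-1}+ur\prod_{j<\ell}\|A_j\|_2 .$$
Put $z=u\sum_\ell\|A_\ell\|_2^{-1}$. The condition $2^n\ge\Gamma(A)$ says that $z\le\min\{1,\gamma/(8r\beta^d)\}$. By induction, for every input,
$$e_d\le r\Big(\prod_\ell(\|A_\ell\|_2+u)-\beta^d\Big)\le r\beta^d(e^z-1)\le2r\beta^dz\le\gamma/4 .$$
Every margin therefore changes by at most $\gamma/2$. Hence
$$L_0(f_A)\le L^\sigma_{\gamma/2}(A)+\frac1m,\qquad \hat L^\sigma_{\gamma/2}(A)\le\hat L_\gamma(f_A)+\frac1m .$$
Apply (a) to the margin loss at $\gamma/2$, and use that $\mathrm{kl}(a\|b)\le\varepsilon$ implies $b\le a+\sqrt{2a\varepsilon}+2\varepsilon$. The extra terms are at most $2/m+\sqrt{2\varepsilon_{n,k}/m}$. This is at most $2\varepsilon_{n,k}$ because $\varepsilon_{n,k}\ge5/m$. ∎

## The profile determines the worst-case generalization gap

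Fix $s$, $n$ and an admissible pair $(R,V)$, and put $\sigma=s2^{-n}$. Define
$$\mathrm{Gap}_m(R,V)=\sup\ \mathbb E\big[L^\sigma(A)-\hat L^\sigma(A)\big].$$
The supremum runs over all dimensions $p$, all data distributions and all $[0,1]$-valued losses. It also runs over all algorithms that, on every data-set, have $\mathbb E\|D\|^2\le R^2$ and profile at most $V$ on all of $[0,1]$.

### Theorem (3)

*For every admissible pair,*
$$\mathrm{Gap}_m(R,V)\le\min\Big\{1,\sqrt{\mathcal T_n(R,V)/m}\Big\}.$$
*If $\mathcal T_n(R,V)\ge1400n$, then also*
$$\mathrm{Gap}_m(R,V)\ge\frac1{160}\min\Big\{1,\sqrt{\mathcal T_n(R,V)/m}\Big\}.$$
*The lower bound holds already for binary classification.*

**Proof.** By Theorem (1) and (3), on every data-set the law of $A+\sigma Z$ has divergence at most $2\mathcal T_n$ from $P^\sigma$. The mutual information $I$ between $A+\sigma Z$ and $S$ is therefore at most $2\mathcal T_n$. The expected gap is at most $\sqrt{I/(2m)}$ (Xu and Raginsky 2017), which proves the upper bound.

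For the lower bound, rescale so that $s=1$. We build an algorithm that obeys the constraints and writes $\Omega(\mathcal T_n)$ bits into the weights.

*Decomposing the profile.* Put $t_0=0$ and $t_j=\sigma_j^2$ for $1\le j\le n$. Let $b_j$ be the slope of the chord of $V$ over $[t_{j-1},t_j]$. By admissibility, $b_1\ge\dots\ge b_n\ge0$. Put $N_j=\lfloor b_j/256\rfloor$ and $N_{n+1}=0$, and define
$$\tilde V(\tau)=256\sum_{j=1}^n(N_j-N_{j+1})\min\{\tau,t_j\}.$$
This function has slope $256N_j\le b_j$ on the $j$-th interval. So it lies below the chords of $V$, and $\tilde V\le V$. Also, since $1-c_i\le t_i$,
$$\sum_i\kappa_i\le\sum_i\frac{V(t_i)}{t_i}\le\sum_i\sum_{j\le i}b_j4^{j-i}\le\frac43\sum_jb_j.\tag{4}$$

*Storing $j$ bits in one weight.* Let $\mathrm{saw}$ be the $1$-periodic function equal to $x$ on $[0,0.9]$ and to $9(1-x)$ on $[0.9,1]$. Put $\ell=4\sigma2^j$, so that $\ell^2=16t_j$. Let $\xi$ be uniform on $[0,1]$ and part of the seed.

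To store $z\in\{0,\dots,2^j-1\}$, displace a weight with initial value $w$ by
$$u(w)=4\sigma z-\ell\xi-\ell\,\mathrm{saw}(w/\ell-\xi).$$
Then $|u|\le2\ell$ and $|u(w)-u(w')|\le\min\{9|w-w'|,\ell\}$. For standard Gaussians $w,w'$ with correlation $1-\tau$, this gives
$$u^2\le64t_j,\qquad \mathbb E\big(u(w)-u(w')\big)^2\le256\min\{\tau,t_j\}.\tag{5}$$

With probability $0.9$, the fractional part of $w/\ell-\xi$ is at most $0.9$. In that case $w+u(w)\in4\sigma(z+2^j\mathbb Z)$. To read the message, divide the noisy weight by $4\sigma$, round, and reduce modulo $2^j$. The noise exceeds $2\sigma$ in size with probability below $0.05$. So $z$ is recovered with probability at least $0.85$.

*Assembling the weights.* For each $j$, use $N_j-N_{j+1}$ weights that store $j$ bits each. By (5), their total profile is at most $\tilde V\le V$. Their total squared displacement is at most $\tilde V(1)/4\le R^2/2$.

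Add $\lfloor R^2/8\rfloor$ weights, each storing one bit through a displacement of $\pm2$. These add nothing to the profile and at most $R^2/2$ to the squared displacement. The sign of such a noisy weight gives its bit with probability above $0.85$, because $1+\sigma^2\le5/4$.

By (4) and the assumption $\mathcal T_n\ge1400n$, the number of stored bits is
$$N=\lfloor R^2/8\rfloor+\sum_jN_j\ \ge\ \frac{\mathcal T_n}{342}-n-1\ \ge\ \frac{\mathcal T_n}{700}.$$

*The learning problem.* Let $x$ be uniform on $\{1,\dots,N\}$, and let $y$ be an independent uniform sign. On input $x$, the classifier reads the $x$-th bit from its weights. Every classifier has risk $1/2$.

The algorithm stores in bit $x$ the sign of $Y_x=\sum_{i:x_i=x}y_i$, with ties broken arbitrarily. Given $S$, each bit is read correctly with probability at least $0.85$. So the expected gap is at least $\frac{0.7}{2m}\sum_x\mathbb E|Y_x|$.

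With $\mu=m/N$, we have $\mathbb EY_x^2=\mu$ and $\mathbb EY_x^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|Y_x|\ge\mu/\sqrt{1+3\mu}$. The gap is therefore at least
$$\frac{0.35}{\sqrt{1+3m/N}}\ge0.175\min\Big\{1,\sqrt{N/m}\Big\}\ge\frac1{160}\min\Big\{1,\sqrt{\mathcal T_n/m}\Big\}.\qquad∎$$

## Some remarks on the (main) Theorems (2) and (3)

1. Theorem (2b) concerns the noiseless net that the algorithm returned. Computing the bound requires only the initial and final weights of the runs and the training margins of $f_A$. The other nets need not agree with $f_A$ on the data, so the "niceness" condition of Mukherjee et al. is not needed.

2. Suppose $\Gamma\ge2$ and take $n=\lceil\log_2\Gamma\rceil$. The choice $k=0$ has cost of order $\Gamma^2\|A-B\|^2/s^2$. This is the spectrally normalized bound with distance from initialization. Since $k$ may be chosen afterwards, our bound is never worse than that one, up to constants and the union bound term.

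3. For the same $n$, the choice $k=n$ has expected cost at most $4(R^2/s^2+n\max_i\kappa_i)$. If the layer norms lie between two constants larger than one, then $\Gamma^2$ is exponential in the depth while $n$ is linear in it. If we only know that $V(\tau)=O(\tau^a)$ with $0<a<1$, the factor $\Gamma^2$ becomes $\Gamma^{2-2a}$.

4. Theorem (3) concerns the true gap. Within its range, no prior and no other proof technique can improve on $\mathcal T_n$ by more than a constant, if it uses only the noise level and upper bounds on $R$ and $V$. Bounds that use the architecture may do better.

5. Taking $V=2R^2$ on $(0,1]$ leaves the profile unconstrained and gives $\mathcal T_n\asymp R^2/\sigma^2$. So distance from initialization alone cannot beat the classical cost. For the same reason, our bound gains nothing when training is so chaotic that displacements decorrelate at the smallest angle.

## Comparison with earlier bounds

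The complexity term of Mukherjee et al. is $-\log\big(\frac1{k_1}\sum_je^{-\|A_i-B_j\|^2/2\sigma^2}\big)$, where $A_i$ is a trained net and $B_1,\dots,B_{k_1}$ is the initial cluster. It is at least $\min_j\|A_i-B_j\|^2/2\sigma^2$. Their cluster can thus shorten the distance, but it cannot change the denominator.

The closest earlier work is Clerico et al. 2025, who introduced the use of the random initialization as the source of posterior randomness. Their bounds need no noise and no margin. For gradient descent, however, they require a twice differentiable objective and steps small enough to be invertible, and they accumulate a Hessian term along the trajectory. Theorem (2) has no such requirements and no explicit dependence on the training time. The bounds of Neu et al. 2021 for SGD divide the gradient variance by the variance of a virtual noise.

As a test case, run gradient descent to convergence on a least squares problem whose Hessian has rank $q\geq1$. The Hessian term of Clerico et al. diverges with time. The expected cost at $k=0$ is $4^nR^2/s^2\ge4^nq$. By Theorem (4c) below, the expected cost at $k=n$ is at most $4R^2/s^2+8nq$. An anisotropic Gaussian posterior also achieves a logarithm in this linear example. The tandem cost finds it without using linearity or any derivative.

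Nagarajan and Kolter 2019 improve the estimate of the tolerable noise, which is complementary to our work. Bartlett et al. 2017 and Li and Xu 2026 use the layer structure, and their bounds are not comparable with ours.

The entropy cost of an adapted Gaussian shift is classical and goes back to Girsanov and Föllmer (see Lehec 2013). Reaching a gradually revealed target by an adapted drift appears in Bank et al. 2017 and Eldan et al. 2020. Multiscale risk bounds appear in Audibert and Bousquet 2007. Coupled runs on different *data* are used by Dziugaite et al. 2021. The step we add is to build the adapted shift from reruns of an unchanged algorithm, and to show that the resulting cost is optimal.

## The cost in terms of the geometrical properties of training

Fix $S$ and assume $0<\mathbb E\|A\|^2<\infty$. Let $A^{(i)}=B_i+D_i$ be the net trained from $B_i$. Define the norm dilation $\rho$, the angle of deflection $\theta$ and the cluster dilations $\lambda_i$ by
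$$\rho^2=\frac{\mathbb E\|A\|^2}{\mathbb E\|B\|^2},\qquad\cos\theta=\frac{\mathbb E\langle A,B\rangle}{\sqrt{\mathbb E\|A\|^2\,\mathbb E\|B\|^2}},\qquad\lambda_i^2=\frac{\mathbb E\|A^{(i)}-A^{(i-1)}\|^2}{\mathbb E\|B_i-B_{i-1}\|^2}.$$
The first two are mean square versions of the quantities plotted by Mukherjee et al. Write $J=\partial A/\partial B$ where this derivative exists.

### Theorem (4)

*(a) For every such algorithm,*
$$\frac{R^2}{s^2}=p(1-2\rho\cos\theta+\rho^2),\qquad\kappa_i=\frac{2p}{1+c_i}(1-2\rho\cos\theta+\lambda_i^2).$$

*(b) If $\lambda_i\le1$ for all $i$, then*
$$\mathcal T_n\le\frac{R^2}{s^2}+4np(1-\rho\cos\theta)\le\frac{R^2}{s^2}+4n\sqrt p\,\frac Rs .$$

*(c) If $B\mapsto A$ is locally Lipschitz for each seed, then $\kappa_i\le2\,\mathbb E\|I-J\|_F^2$ for all $i$.*

*(d) If the training map is almost surely $C^1$ in some neighborhood of $B$, then $\mathcal C_{n,n}/n\to4\|I-J\|_F^2$ in probability as $n\to\infty$.*

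**Proof.** (a) We have $\mathbb E\langle A,B\rangle=ps^2\rho\cos\theta$, and the first identity follows by expanding the square. For the second, note that $\mathbb E[B_i\mid B_{i-1}]=c_iB_{i-1}$, and that the same holds with the indices exchanged. Hence
$$\mathbb E\langle A^{(i)}-A^{(i-1)},B_i-B_{i-1}\rangle=2(1-c_i)ps^2\rho\cos\theta.$$
Also $\mathbb E\|B_i-B_{i-1}\|^2=2(1-c_i)ps^2$. Expand $\mathbb E\|D_i-D_{i-1}\|^2$ and divide by $\sigma_i^2=s^2(1-c_i^2)$.

(b) Use (a), together with $p(1-\rho\cos\theta)=-\mathbb E\langle D,B\rangle/s^2\le\sqrt p\,R/s$.

(c) We may assume that the right side is finite. By (2), $V(\tau)\le2\tau\sum_jja_j=2\tau s^2\,\mathbb E\|\nabla D\|_F^2$. Now use $1-c_i\le\sigma_i^2/s^2$.

(d) Fix $\eta>0$ and an integer $l$. Each $D_i$ has the law of $D(B)$, so the terms of $\mathcal C_{n,n}$ with $i\ge n-l$ are bounded in probability as $n\to\infty$. For the remaining terms,
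$$\mathbb E\max_{i\le n-l}\|B_i-B\|\le\sum_{i\le n-l}\sqrt{2p}\,\sigma_i\le2^{1-l}s\sqrt{2p}.$$
Choose a ball around $B$ on which $D$ is bounded and the Jacobian is within $\eta$ of $J$. All these $B_i$ lie in that ball with probability tending to one as $l\to\infty$, uniformly in $n$.

On that event, the mean value formula and $B_{i+1}-B_i=2\sigma_iZ_{i+1}-(1-c_{i+1})B_i$ give, for $i<n-l$,
$$\frac{D_i-c_iD_{i+1}}{\sigma_i}=2(I-J+E_i)Z_{i+1}+O\big(\sigma_i(1+\|Z_{i+1}\|)\big),\qquad\|E_i\|_2\le\eta.$$
The implied constant depends on $(B,\omega)$ but not on $i$ or $n$. Since $\sum_i\sigma_i^2\le4s^2/3$, the last term is negligible. Apply the law of large numbers conditionally on $(B,\omega)$, then let $l\to\infty$ and $\eta\to0$. ∎

Part (b) covers SGD of any fixed length on convex $M$-smooth losses with step sizes at most $2/M$, since each step is then non-expansive (Hardt et al. 2016).

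Part (d) covers any bounded number of steps of SGD or Adam on a ReLU net with the cross-entropy loss. For each seed, such a training map is definable in the real exponential field, and so it is $C^1$ outside a closed null set (van den Dries and Miller 1996). For these algorithms the cost is therefore eventually logarithmic in $1/\sigma$. The theorem does not say how small $\sigma$ must be for this to set in.

## Every posterior comes from a stable training map

Theorem (1) shows that a small tandem cost forces a small KL divergence. We now show that a small KL divergence can always be realized with a small tandem cost, at a loss that is at most quadratic and is independent of the dimension.

### Theorem (5)

*Let $Q$ be any distribution with $K=\mathrm{KL}(Q\|P)<\infty$. There is a deterministic map $B\mapsto A$ with $A\sim Q$ such that, for every $n\ge1$,*
$$\mathbb E\sqrt{\mathcal C_{n,n}}\le10\,n\,(K+\sqrt K).$$
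*If $dQ/dP$ is log-concave, then also $\mathbb E\,\mathcal C_{n,n}\le16nK$.*

**Proof.** Take $s=1$, and let $g$ and $q$ be the densities of $P$ and $Q$. Since $K<\infty$, $Q$ has a finite second moment. By Brenier 1991 there is a convex $\varphi$ with $A=\nabla\varphi(B)\sim Q$.

The distributional Hessian of $\varphi$ is a positive semidefinite matrix measure. Write it as $H(x)\,dx+H_{\rm sing}$, with $H_{\rm sing}$ singular. By McCann 1997, $g=q(\nabla\varphi)\det H$ almost everywhere. As in Cordero-Erausquelin 2002, taking logarithms gives
$$K=\mathbb E\big[\tfrac12\|D\|^2+\langle D,B\rangle-\log\det H(B)\big].$$
Gaussian integration by parts gives $\mathbb E\langle D,B\rangle=\mathbb E\operatorname{tr}(H-I)+\int g\,d(\operatorname{tr}H_{\rm sing})$. It is justified by smooth cutoffs, since $\Delta\varphi\ge0$ and $\nabla\varphi\in L^2(P)$.

Let $\mu_j$ be the eigenvalues of $H(B)$, and put $\Psi=\sum_j(\mu_j-1-\log\mu_j)$. Then
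$$K=\tfrac12R^2+\mathbb E\Psi+\int g\,d(\operatorname{tr}H_{\rm sing}),\tag{6}$$
and all three terms are nonnegative.

Put $x_j=\sqrt{\mu_j}-1$. Then $\Psi\ge\sum_jx_j^2$ and $\mu_j-1=2x_j+x_j^2$, so $\|H-I\|_F\le2\sqrt\Psi+\Psi$. The Frobenius norm of a positive semidefinite matrix is at most its trace. So (6) bounds the total variation of $\nabla D$, taken in the Frobenius norm:
$$\int g\,d|\nabla D|\le K+2\sqrt K.\tag{7}$$

Next we use the rotation argument of Pisier 1986. Put $B(t)=B\cos t+Z\sin t$. The velocity of this path is a standard Gaussian independent of $B(t)$. Hence, for smooth $F$,
$$\mathbb E\|F(B)-F(B(\alpha))\|\le\alpha\,\mathbb E\|\nabla F(B)\|_F .$$
Apply this to the Ornstein–Uhlenbeck smoothings $F_t$ of $D$, which converge to $D$ in $L^1(P)$ as $t\to0$. The gradient $\nabla F_t$ is $e^{-t}$ times the smoothing of the measure $\nabla D$, and the smoothing preserves $P$. So $\mathbb E\|\nabla F_t\|_F\le\int g\,d|\nabla D|$. Since $\arccos c_{i+1}\le\frac\pi2\sigma_{i+1}=\pi\sigma_i$, (7) yields
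$$\mathbb E\|D_i-D_{i+1}\|\le\pi\sigma_i(K+2\sqrt K)\qquad(0\le i<n).$$

Finally, $D_i-c_iD_{i+1}=c_i(D_i-D_{i+1})+(1-c_i)D_i$. We also have $\sum_i(1-c_i)/\sigma_i\le2$, and $R\le\sqrt{2K}$ by (6). Therefore
$$\mathbb E\sqrt{\mathcal C_{n,n}}\le\sum_{i=0}^n\frac{\mathbb E\|D_i-c_iD_{i+1}\|}{\sigma_i}\le\pi n(K+2\sqrt K)+2\sqrt{2K}\le10n(K+\sqrt K).$$

If $dQ/dP$ is log-concave, then $\nabla\varphi$ is $1$-Lipschitz (Caffarelli 2000). All $\mu_j$ are then at most $1$, so $\Psi\ge\frac12\|I-H\|_F^2$. By (6), $R^2+\mathbb E\|I-H\|_F^2\le2K$. Theorem (4c) gives $\mathcal T_n\le4nK$, and (3) completes the proof. ∎

The map in Theorem (5) need not be efficiently computable. We do not know whether the quadratic loss in $K$ is necessary.

## References

Audibert, J.-Y. and O. Bousquet (2007). "Combining PAC-Bayesian and generic chaining bounds". In: *JMLR* 8.

Bank, P., H. M. Soner and M. Voß (2017). "Hedging with temporary price impact". In: *Mathematics and Financial Economics* 11.

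Bartlett, P., D. Foster and M. Telgarsky (2017). "Spectrally-normalized margin bounds for neural networks". In: *NeurIPS*.

Brenier, Y. (1991). "Polar factorization and monotone rearrangement of vector-valued functions". In: *Comm. Pure Appl. Math.* 44.

Caffarelli, L. (2000). "Monotonicity properties of optimal transportation and the FKG and related inequalities". In: *Comm. Math. Phys.* 214.

Clerico, E., T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet (2025). "Generalisation under gradient descent via deterministic PAC-Bayes". In: *ALT*. arXiv:2209.02525.

Cordero-Erausquelin, D. (2002). "Some applications of mass transport to Gaussian-type inequalities". In: *Arch. Ration. Mech. Anal.* 161.

van den Dries, L. and C. Miller (1996). "Geometric categories and o-minimal structures". In: *Duke Math. J.* 84.

Dziugaite, G. K., K. Hsu, W. Gharbieh, G. Arpino and D. M. Roy (2021). "On the role of data in PAC-Bayes bounds". In: *AISTATS*. arXiv:2006.10929.

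Dziugaite, G. K. and D. M. Roy (2017). "Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data". In: *UAI*. arXiv:1703.11008.

Eldan, R., D. Mikulincer and A. Zhai (2020). "The CLT in high dimensions: quantitative bounds via martingale embedding". In: *Ann. Probab.* 48.

Hardt, M., B. Recht and Y. Singer (2016). "Train faster, generalize better: stability of stochastic gradient descent". In: *ICML*.

Lehec, J. (2013). "Representation formula for the entropy and functional inequalities". In: *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Li, S. and Y. Xu (2026). "Pointwise generalization in deep neural networks". arXiv:2605.18598.

Maurer, A. (2004). "A note on the PAC Bayesian theorem". arXiv:cs/0411099.

McCann, R. (1997). "A convexity principle for interacting gases". In: *Adv. Math.* 128.

Mukherjee, A. (2021). "A study of the mathematics of deep learning". arXiv:2104.14033.

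Mukherjee, A., P. Rastogi, D. Roy and J. Yang. "Improving PAC-Bayes bounds for neural nets".

Nagarajan, V. and J. Z. Kolter (2019). "Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience". In: *ICLR*. arXiv:1905.13344.

Neu, G., G. K. Dziugaite, M. Haghifam and D. M. Roy (2021). "Information-theoretic generalization bounds for stochastic gradient descent". In: *COLT*. arXiv:2102.00931.

Neyshabur, B., S. Bhojanapalli and N. Srebro (2018). "A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks". In: *ICLR*. arXiv:1707.09564.

Pisier, G. (1986). "Probabilistic methods in the geometry of Banach spaces". In: *Lecture Notes in Mathematics* 1206.

Xu, A. and M. Raginsky (2017). "Information-theoretic analysis of generalization capability of learning algorithms". In: *NeurIPS*.
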